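# A SHORT PROOF OF BEREANU'S THEOREM ON GENERALIZED CONVEX COMPOSITE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Résumé.** — *Soit f une fonction définie sur un convexe de $R^m$. Pour que $f\circ u$ soit quasi-convexe, strictement quasi-convexe ou pseudo-convexe quelle que soit u, chaque composante étant convexe ou concave selon un choix fixé, il faut et il suffit que f ait la même propriété et soit croissante pour l'ordre associé à ce choix. Dans le cas pseudo-convexe, les domaines sont ouverts et les fonctions différentiables. On démontre ce théorème de Bereanu dans les trois cas à la fois, sans résultat auxiliaire ni hypothèse de semi-continuité. On en déduit la variante semi-continue, pour u continue.*

**1.** An objective function is often assembled from several partial criteria $u_1,\dots,u_m$, of which one knows only that certain ones are convex and the rest concave. One would then like to know which functions $f$ turn every such $u=(u_1,\dots,u_m)$ into an objective $F=f\circ u$ of a type suitable for minimization.

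Bereanu settled this question for convexity in [2]. In [3, Theorem 3] he settled it for quasi-convexity, for strict quasi-convexity with lower semicontinuity, and for pseudo-convexity. In each case $f$ must have the property required of $F$, and must increase with the convex components and decrease with the concave ones.

The proof in [3] has several parts. Two of the three sufficiency statements are quoted from Mangasarian [7], and the third is proved separately. The generalized convexity of $f$ comes from a preliminary theorem on affine substitutions, which has its own gradient computation. Monotonicity is obtained in the quasi-convex case from a V-shaped function. The other two cases are reduced to this one by theorems of Karamardian [5] and Mangasarian [6], with a parabola replacing the V where differentiability is needed. A direct argument offered in place of [5] also depends on semicontinuity. More recently Agrawal and Boyd [1, Theorem 1] gave two short proofs of sufficiency in the quasi-convex case. We know of no proof of the whole equivalence other than that of [3].

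This note proves the three cases together, directly from the definitions (Theorem 1). Sufficiency follows from one inequality, with no use of gradients. Monotonicity follows from one test function, which has a *flat bottom*. The inequality is the classical one, found in [3, (16)] and in [1], and the plan of testing $f$ on affine functions and on an even convex function is Bereanu's. The flat bottom is what removes the reductions between cases. It also shows that the equivalence for strict quasi-convexity holds without any semicontinuity.

Two points in the wording of [3] need care, since on the most literal reading its sufficiency assertion is false. Monotonicity must allow several variables to change at once, and lower semicontinuity of $F$ cannot be asserted for all discontinuous $u$. Neither point arises on open domains. Both are treated in § 4.

**2. Generalized convexity along segments.** Let $g$ be a real function on a convex set, and let $x,y$ be points of that set. The *section of $g$ from $x$ to $y$* is
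$$\varphi(t)=g((1-t)x+ty),\qquad 0\le t\le 1 .$$
The function $g$ is *quasi-convex*, *strictly quasi-convex* (now often called semistrictly quasi-convex) or *pseudo-convex* if all its sections satisfy, respectively,
$$\varphi(t)\le\max(\varphi(0),\varphi(1))\quad\text{for }0<t<1, \tag{1}$$
$$\varphi(1)<\varphi(0)\ \Longrightarrow\ \varphi(t)<\varphi(0)\quad\text{for }0<t<1, \tag{2}$$
$$\varphi(1)<\varphi(0)\ \Longrightarrow\ \varphi'(0)<0 . \tag{3}$$
These are the definitions of [3]; the last is written in contrapositive form, with $\varphi'(0)=\langle\nabla g(x),y-x\rangle$. As in [3], *G-convex* denotes one of the three properties, the same one throughout a statement, and $g$ is *G-concave* when $-g$ is G-convex. **In the pseudo-convex and pseudo-concave cases all domains are understood to be open and all functions differentiable.**

Fix $m,n\ge1$, a non-empty convex set $D\subset R^m$, and a partition of $\{1,\dots,m\}$ into sets $I_1,I_2$, either of which may be empty. Let $U$ consist of the maps $u:D_1\to D$ with $u_i$ convex for $i\in I_1$ and concave for $i\in I_2$. Here $D_1\subset R^n$ is a non-empty convex set which may depend on $u$. Write
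$$p\preceq q\quad\text{if}\quad p_i\le q_i\ \ (i\in I_1)\quad\text{and}\quad p_i\ge q_i\ \ (i\in I_2).$$
A function $f:D\to R$ is *isotone* if $f(p)\le f(q)$ whenever $p,q\in D$ and $p\preceq q$.

**3. Composite functions.**

**Theorem 1.** *The function $F=f\circ u$ is G-convex for every $u\in U$ if and only if $f$ is G-convex and isotone. For the necessity it is enough that $F$ be G-convex whenever $u\in U$ is the restriction of a continuously differentiable map to a bounded convex set.*

*Proof. Sufficiency.* Let $\varphi$ be the section of $F$ from $x$ to $y$, and $\psi$ the section of $f$ from $u(x)$ to $u(y)$. Since $u((1-t)x+ty)\preceq(1-t)u(x)+tu(y)$ and $f$ is isotone,
$$\varphi\le\psi\ \text{ on }[0,1],\qquad \varphi(0)=\psi(0),\qquad\varphi(1)=\psi(1). \tag{4}$$
In the differentiable case this gives $\varphi'(0)\le\psi'(0)$. Hence each of (1), (2), (3) passes from $\psi$ to $\varphi$.

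*Necessity.* Let $p,q\in D$ and $e=(1,0,\dots,0)\in R^n$. We use the maps
$$u(x)=p+h(x_1)(q-p),\qquad\text{where}\quad h(t)=t\quad\text{or}\quad h(t)=\big(\max(0,\,2|t|-1)\big)^2, \tag{5}$$
on the set $D_1$ of those $x$ with $\|x\|<2$ for which this value lies in $D$. Both functions $h$ are convex and continuously differentiable. The set $\{s\mid p+s(q-p)\in D\}$ is an interval containing $[0,1]$, so its inverse image under either $h$ is an interval. Thus $D_1$ is convex, and it is open when $D$ is.

With the first $h$, the map $u$ is affine and so belongs to $U$. The section of $F$ from $0$ to $e$ is the section of $f$ from $p$ to $q$. Hence $f$ is G-convex.

Now let $p\preceq q$ and take the second $h$. The signs of the numbers $q_i-p_i$ show that $u\in U$, and we have
$$F(te)=f(p)\ \text{ for }|t|\le\tfrac12,\qquad F(-e)=F(e)=f(q).$$
Suppose $f(q)<f(p)$. Then the section of $F$ from $-e$ to $e$ violates (1) at its midpoint. The section from $0$ to $e$ has $\varphi(1)<\varphi(0)$ but is constant on $[0,\frac12]$, so it violates both (2) and (3). Thus $F$ is G-convex in none of the three senses, a contradiction. Hence $f(p)\le f(q)$. ∎

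REMARK. A V-shaped function or a parabola would not suffice here. On $D=[0,\infty)$, with $I_1=\{1\}$, let $f(0)=1$ and $f(s)=0$ for $s>0$. Then $f$ is not isotone, although $f$ and all the functions $f(a+b|x|)$ and $f(a+bx^2)$ of $x\in R$, with $a\ge0$ and $b>0$, are strictly quasi-convex.

REMARK. Combining the cases (1) and (2) gives the theorem for *explicit quasi-convexity*, which is their conjunction. Also, if some components of a given $u$ are affine, the two points compared in deriving (4) agree in those coordinates. For that $u$, sufficiency requires isotonicity only between such pairs of points.

Applying Theorem 1 to $-f$ gives the concave form.

**Corollary 1.** *The function $f\circ u$ is G-concave for every $u\in U$ if and only if $f$ is G-concave and $-f$ is isotone.*

**4. Partial monotonicity and lower semicontinuity.** We now match Theorem 1 with the wording of [3]. There $f$ is required to be *partially monotone*: with the other variables fixed, it is non-decreasing in the $i$-th variable for $i\in I_1$ and non-increasing for $i\in I_2$. An isotone function is partially monotone, so our necessity statement gives this conclusion on every convex $D$.

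**Corollary 2.** *If the convex set $D$ is open, or is a product of intervals, then partial monotonicity is equivalent to isotonicity and may replace it in Theorem 1.*

*Proof.* Let $f$ be partially monotone and $p\preceq q$. If the box with opposite corners $p,q$ lies in $D$, changing one coordinate at a time gives $f(p)\le f(q)$. This settles the case of a product. If $D$ is open, it contains an $\varepsilon$-neighbourhood of the segment $[p,q]$. Divide the segment into pieces shorter than $\varepsilon$ and apply the same argument to each piece. ∎

REMARK. On a general convex set the monotonicity in [3] has to be read as isotonicity, which is what inequality (16) of that paper uses. For example, let $D=\{(s,s)\mid 0\le s\le1\}$ and $I_1=\{1,2\}$. The linear function $f(s,s)=-s$ is partially monotone, because no coordinate can vary alone. Yet $u(x)=(x^2,x^2)$ on $[-1,1]$ gives $F(x)=-x^2$, which is neither quasi-convex nor strictly quasi-convex.

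We turn to semicontinuity. If it is regarded as a standing assumption on $f$, Theorem 1 already covers that case and shows the assumption to be superfluous. If it is regarded as part of the property to be transferred between $f$ and $F$, the statement is as follows.

**Theorem 2.** *The function $F=f\circ u$ is strictly quasi-convex and lower semicontinuous for every continuous $u\in U$ if and only if $f$ is strictly quasi-convex, lower semicontinuous and isotone.*

*Proof.* Lower semicontinuity of $f$ passes to $f\circ u$ when $u$ is continuous. In view of Theorem 1, it remains only to show that lower semicontinuity of $f$ is necessary. If $n\ge m$, take $u(x)=(x_1,\dots,x_m)$ on $D\times\{0\}$, and the proof is complete.

If $n<m$, the affine maps in (5) show that $f$ is lower semicontinuous on every segment of $D$. We must show that each non-empty set $C=\{p\in D\mid f(p)\le\alpha\}$ is closed in $D$.

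First, $C$ is convex. Otherwise $f>\alpha$ at some point between two points $a,b\in C$. By semicontinuity on $[a,b]$ there are then two distinct such points $c,d$, which we label in the order $a,c,d,b$. Condition (2) from $d$ to $a$ gives $f(c)<f(d)$, while from $c$ to $b$ it gives $f(d)<f(c)$, which is impossible.

Next, a non-empty convex set $C\subset R^m$ has a relative interior point $z$, and $[z,p)\subset C$ for every $p$ in the closure of $C$ [8, Theorems 6.1 and 6.2]. If such a $p$ lies in $D$, semicontinuity on $[z,p]$ gives $f(p)\le\alpha$, that is, $p\in C$. ∎

The two steps used when $n<m$ reprove known facts. The first is Karamardian's [5]; for the passage from segments to the whole domain, compare Crouzeix [4]. In [3] this transfer of semicontinuity is contained in Corollary 3, which is stated without proof.

REMARK. The restriction to continuous $u$ makes the necessity statement stronger than that of [3], and it cannot be dropped from the sufficiency statement. If $f(s)=s$, and $u$ is the convex function equal to $0$ on $[0,1)$ and to $1$ at $1$, then $F=u$ is not lower semicontinuous. Continuity of $u$ is automatic when $D_1$ is open. Strict quasi-convexity of $F$ holds for discontinuous $u$ as well, by Theorem 1.

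## APPLICATION

**5. Aggregation of utilities.** In the welfare problem of [3, § 5] the set of allocations is prescribed, so the domain of $u$ cannot be chosen freely. The same proof applies. It gives Theorem 4 of [3] together with its two analogues, the strictly quasi-concave one without semicontinuity.

**Theorem 3.** *Let $X\subset R^n$ be a convex set with at least two points, and let $f:R^m\to R$. The welfare function $f\circ u$ is G-concave for every $u:X\to R^m$ with concave components if and only if $f$ is G-concave and non-decreasing in each variable. In the pseudo-concave case $X$ is assumed open and $f,u$ differentiable.*

*Proof.* Take $D=R^m$ and $I_1=\emptyset$. By Corollary 2, $-f$ is isotone exactly when $f$ is non-decreasing in each variable, so sufficiency follows from Corollary 1.

For necessity, choose distinct points $a,b\in X$ and an affine function $l$ with $l(a)=-1$ and $l(b)=1$. Replace $x_1$ by $l(x)$ in (5). Since $D=R^m$, the resulting maps are defined on all of $X$. The necessity argument of Theorem 1 now applies to $-f$, with $a$, $\frac12(a+b)$, $b$ in place of $-e$, $0$, $e$. ∎

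## REFERENCES

[1] A. AGRAWAL and S. BOYD, « Disciplined quasiconvex programming », arXiv:1905.00562.

[2] B. BEREANU, « On the composition of convex functions », *Rev. Roumaine Math. Pures Appl.*, 14, 1969, pp. 1077-1084.

[3] B. BEREANU, « Quasi-convexity, strictly quasi-convexity and pseudo-convexity of composite objective functions », *R.A.I.R.O.*, 6, R-1, 1972, pp. 15-26.

[4] J.-P. CROUZEIX, « A review of continuity and differentiability properties of quasiconvex functions on $R^n$ », in J.-P. Aubin and R. Vinter (eds.), *Convex Analysis and Optimization*, Pitman, 1982, pp. 18-34.

[5] S. KARAMARDIAN, « Strictly quasi-convex (concave) functions and duality in mathematical programming », *J. Math. Anal. Appl.*, 20, 1967, pp. 344-358.

[6] O. L. MANGASARIAN, « Pseudo-convex functions », *SIAM J. Control*, 3, 1965, pp. 281-290.

[7] O. L. MANGASARIAN, « Convexity, pseudo-convexity and quasi-convexity of composite functions », *Cahiers Centre Études Rech. Opér.*, 12, 1970, pp. 114-122 (cited after [3]).

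[8] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, 1970.
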